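\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\title{Schur Stability of Matrix Polytopes via Faces: Beyond Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix polytope whose members differ by matrices of rank one is Schur stable as soon as its edges are. We determine what replaces the edges for every other rank. For real $n\times n$ matrices with differences of rank at most $r<n$, where $n\geq3$, the least dimension of the faces that must be tested is $1$, $n-1$, $n$ and $2n-2$ for $r=1$, $r=2$, $r=3$ and $r\geq 4$ respectively. We then consider families $A+B\Delta C$ in which $\Delta$ has an arbitrary linear structure. Edges suffice for all such families only when the structure has rank at most one or dimension at most one. For every structure the required dimension lies between $\frac78\kappa-3$ and $\kappa$, where $\kappa$ is the least of the generic ranks of three explicit linear maps. The upper bound is attained, and the constant $\frac78$ is best possible.
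\end{abstract}

\noindent\textbf{Keywords:} Schur stability $\cdot$ Matrix polytope $\cdot$ Edge Theorem $\cdot$ Spaces of matrices of bounded rank

\section{Introduction}\label{sec1}

A real square matrix $A$ is Schur stable (below simply \emph{stable}) when its spectral radius satisfies $\rho(A)<1$, and a set of matrices is stable when all its members are. Uncertain discrete-time systems are often described by polytopes of matrices. One would like to decide the stability of such a polytope from its faces of small dimension.

For polytopes of monic polynomials the edges suffice, by the Edge Theorem \cite{BHH}. For matrices this is false \cite{BFS}, and testing a matrix polytope is NP-hard \cite{GO}. Multilinear dependence on parameters can already produce isolated unstable points \cite{AHK}. The work closest to ours is that of Cobb and DeMarco \cite{CD}. They proved that for Hurwitz stability of unrestricted polytopes of $n\times n$ matrices, $n\geq3$, faces of dimension $2n-4$ suffice and smaller ones do not.

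In \cite{Y}, the stability of a matrix segment is reduced to three eigenvalue problems by means of the bialternate product. The test is then applied to the polytopes
\begin{equation}\label{model}
\mathrm{co}\{B_0+B_1,\dots,B_0+B_N\},\qquad \mathrm{rank}(B_i)=1,
\end{equation}
under the assumption that $B_i=bc_i^T$ for all $i$, or $B_i=b_ic^T$ for all $i$. Any two members then differ by a matrix of rank at most one. The characteristic polynomials form a polytope, and so the edges suffice.

This paper asks which faces are needed when ``rank one'' is replaced by ``rank $r$''. The familiar count of two real conditions for each input suggests an answer close to $2r$, independent of $n$. Section~\ref{sec2} shows that this holds for differences with a common $r$-dimensional range, but not in general. The exact answer is
\[
1,\quad n-1,\quad n,\quad 2n-2,\quad 2n-2,\ \dots\qquad (r=1,2,3,4,5,\dots;\ r<n,\ n\geq3).
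\]
The bound $2n-2$ for unrestricted polytopes is the discrete-time counterpart of \cite{CD}, and the dimension counts in Section~\ref{sec2} are in the spirit of that paper. The dependence on $r$ is, to our knowledge, new.

Section~\ref{sec3} treats an arbitrary linear uncertainty structure, of which rank one and unrestricted uncertainty are the two extreme cases. We find all structures for which edges suffice. We also determine the required dimension for every structure, up to an additive constant and a sharp factor $\frac78$.

The \emph{direction} of a polytope $\mathcal A$ is the linear span of $\mathcal A-\mathcal A$. A polytope is counted among its own faces. For a subspace $L\subset\R^{n\times n}$, $n\geq2$, let $f(L)$ be the least $k\geq0$ with the following property: every polytope whose direction lies in $L$, and whose faces of dimension at most $k$ are stable, is stable. Put
\[
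\phi(n,r)=\max\{f(L):\ L\subset\R^{n\times n},\ \mathrm{rank}(\Delta)\leq r \mbox{ for all }\Delta\in L\}.
\]
The set $\mathcal A-\mathcal A$ is a neighbourhood of $0$ in the direction of $\mathcal A$. Hence $\phi(n,r)$ is the least dimension that works for all polytopes in which any two members differ by rank at most $r$. The number $f(L)$ is invariant under similarity and transposition. We write $\|\cdot\|$ for the Frobenius norm and $L_\C$ for the complexification of $L$.

\section{Schur stability of polytopes with differences of bounded rank}\label{sec2}

We first express $f(L)$ through minimal counterexamples. An expansion of the spectral radius will then give the lower bounds, and four further lemmas will give the upper bounds.

\begin{definition}
A nonzero subspace $W\subset\R^{n\times n}$ is \emph{critical} if it is the direction of a polytope $\mathcal F$ which is not stable but whose relative boundary $\partial\mathcal F$ is stable.
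\end{definition}

\begin{lemma}\label{lem:crit}
The number $f(L)$ is the largest dimension of a critical subspace of $L$, or $0$ if there is none. If $\rho(A)=1$ and $\rho(A+\Delta)<1$ for all small nonzero $\Delta\in W\neq\{0\}$, then $W$ is critical.
\end{lemma}
\begin{proof}
The polytope $\mathcal F$ shows that $f(L)\geq\dim W$ for every critical $W\subset L$. Conversely, if a polytope is not stable, then an unstable face of least dimension is a vertex or has a critical direction. For the last assertion, take a small polytope with direction $W$ that has $A$ in its relative interior.
\end{proof}

We partition matrices as
\begin{equation}\label{blocks}
\Delta=\begin{bmatrix}P&X\\ Y&T\end{bmatrix},\quad P\in\R^{2\times2},
\qquad\mbox{and put}\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad A_*=\diag(J,0).
\end{equation}

\begin{lemma}\label{lem:exp}
Let $A=\diag(R,D)$ be real, where the $2\times2$ matrix $R$ has a nonreal eigenvalue $\lambda$ which is not an eigenvalue of $D$. Let $Z$ solve $ZR-DZ=Y$. Then the eigenvalue $\lambda(\Delta)$ of $A+\Delta$ near $\lambda$ satisfies
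\[
|\lambda(\Delta)|^2=\det R+\tr(\adj(R)P)+\det P+\tr(\adj(R)XZ)+O(\|\Delta\|^3).
\]
In particular, for symmetric $\Delta$,
\begin{equation}\label{sym}
\rho(A_*+\Delta)^2=1+\det P-\|X\|^2+O(\|\Delta\|^3).
\end{equation}
\end{lemma}
\begin{proof}
The map $Z\mapsto ZR-DZ$ is invertible. By the implicit function theorem, the equation
\[
\tilde Z(R+P+X\tilde Z)=Y+(D+T)\tilde Z
\]
has a real solution $\tilde Z=Z+O(\|\Delta\|^2)$. The graph of $\tilde Z$ is invariant under $A+\Delta$, which acts on it as $R+P+X\tilde Z$. Thus $|\lambda(\Delta)|^2=\det(R+P+X\tilde Z)$, and expanding gives the first formula. For $A=A_*$ and symmetric $\Delta$ we have $\adj(J)=J^{-1}$, $\tr(J^{-1}P)=0$ and $Z=X^TJ^{-1}$. Since $J^{-2}=-I$, we obtain \eqref{sym}.
\end{proof}

The next three lemmas share the following notation. Given a critical subspace $W$ and its polytope $\mathcal F$, let $A$ maximize $\rho$ on $\mathcal F$. Then $A$ is in the relative interior of $\mathcal F$. Let $\lambda$ be an eigenvalue with $|\lambda|=\rho(A)\geq1$, and let $x$ be an eigenvector, chosen real if $\lambda$ is real. For nonreal $\lambda$, let $V=\spn\{\re x,\im x\}$. This plane is invariant, and $\det(A|_V)=|\lambda|^2$ is the eigenvalue of the bialternate product $A\cdot A$ on which the test of \cite{Y} rests.

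\begin{lemma}\label{lem:obs}
Let $0\neq\Delta\in W$. Then
\begin{itemize}
\item[i)] $\Delta x\notin\C x$, and $y^T\Delta\neq0$ whenever $y\neq0$ and $y^TA=\lambda y^T$;
\item[ii)] if $\lambda$ is not real and $\Delta V\subset V$, then $\det(\Delta|_V)<0$.
\end{itemize}
Consequently $\dim W\leq 2n-2$, and $\dim W\leq n-1$ if $\lambda$ is real.
\end{lemma}
\begin{proof}
The line $A+t\Delta$ meets $\partial\mathcal F$ at a negative and at a positive value of $t$. A convex function of $t$ which is less than $1$ at both values is less than $1$ at $t=0$.

If $\Delta x=\mu x$, then $\lambda+t\mu$ is an eigenvalue of $A+t\Delta$, and the convex function $|\lambda+t\mu|$ gives a contradiction. The same holds for $y$. If $\Delta V\subset V$, then $\det((A+t\Delta)|_V)$ is a product of two eigenvalues of $A+t\Delta$. It is a polynomial of degree at most two, and its coefficient of $t^2$ is $\det(\Delta|_V)$. It cannot be convex, so this coefficient is negative.

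By i), the map $\Delta\mapsto\Delta x$ embeds $W$ in $\C^n/\C x$, and in $\R^n/\R x$ if $\lambda$ is real.
\end{proof}

For a subspace $E\subset\R^n$, let $\mathcal R(E)$ be the space of all $n\times n$ matrices with range in $E$.

\begin{lemma}\label{lem:upper}
Let $\dim E=p\geq1$.
\begin{itemize}
\item[i)] If every member of $L$ maps a fixed hyperplane $H$ into $E$, then $f(L)\leq n+p-2$.
\item[ii)] For every subspace $L_1$, $f(L_1+\mathcal R(E))\leq\dim L_1+2p-1$.
\item[iii)] If $n=p+1\geq3$, then $f(\mathcal R(E))\leq2p-2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be a critical subspace of the space in question.

i) For real $\lambda$ we have $\dim W\leq n-1$. Otherwise choose a basis $v,v'$ of $V$ with $v\in H$, and consider
\[
\Delta\mapsto(\Delta v,\ \Delta v'+V)\in E\times(\R^n/V).
\]
A matrix in the kernel preserves $V$ and is singular on $V$. By Lemma~\ref{lem:obs} ii), the map is injective on $W$.

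ii) Put $d=\dim L_1$. For every $x'\in\C^n$, the space $Wx'$ lies in $L_1x'+E_\C$, which has real dimension at most $d+2p$. So $\dim W\leq d+2p$ by Lemma~\ref{lem:obs} i). Suppose that equality holds. There is $c>0$ such that $\|\Delta x'\|\geq c\|\Delta\|$ for all $\Delta\in W$ and all $x'$ near $x$. For such $x'$, comparing dimensions gives
\begin{equation}\label{onto}
Wx'=L_1x'+E_\C\supset E_\C.
\end{equation}

Let the columns of $B$ be a basis of $E$. If a left eigenvector $y$ for $\lambda$ satisfied $y^TB=0$, then $y^TW\subset y^TL_1$, and Lemma~\ref{lem:obs} i) would give $\dim W\leq d$. So $[\lambda I-A,\ -B]$ has full row rank, and the kernel of $[\lambda' I-A,\ -B]$ depends continuously on $\lambda'$ near $\lambda$. Thus there are $x',w'$ with
\[
(\lambda'I-A)x'=Bw',\qquad (x',w')\to(x,0)\quad\mbox{as }\lambda'\to\lambda.
\]
By \eqref{onto}, some $\Delta'\in W$ satisfies $\Delta'x'=Bw'$, and $\|\Delta'\|\leq\|Bw'\|/c\to0$. Hence every $\lambda'$ near $\lambda$ is an eigenvalue of a matrix $A+\Delta'\in\mathcal F$. This contradicts the maximality of $|\lambda|$.

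iii) If $\lambda$ is real, then $W$ embeds in $E$, and $p\leq2p-2$. If $\lambda$ is not real and $V\subset E$, then $W$ embeds in $E_\C/\C x$. In the remaining case $V\cap E$ is a line. By Lemma~\ref{lem:obs} ii), no nonzero $\Delta\in W$ maps $V$ into this line. So $W$ embeds in the space of linear maps $V\to E/(V\cap E)$, which has dimension $2p-2$.
\end{proof}

\begin{lemma}\label{lem:skew}
Let $N\in\R^{3\times3}$ be invertible and $L=\{KN:\ K\in\R^{3\times3},\ K^T=-K\}$. Then $f(L)\leq2$.
\end{lemma}
\begin{proof}
Suppose that $W=L$ is critical. As $\dim W>n-1$, the eigenvalue $\lambda$ is not real. A similarity preserves the form of $L$, because $M^{-1}KNM=(M^{-1}KM^{-T})(M^TNM)$. So we may assume that $A=\diag(R,d)$ with $d\in\R$.

The function $|\lambda(\Delta)|^2$ has a local maximum on $L$ at $0$. By Lemma~\ref{lem:exp}, $\tr(KN\diag(\adj R,0))=0$ for every skew-symmetric $K$. Hence $N\diag(\adj R,0)$ is symmetric, which forces
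\[
N=\begin{bmatrix}N_0&\nu\\0&\gamma\end{bmatrix},\qquad\gamma\neq0.
\]
Lemma~\ref{lem:obs} ii), applied with $K=\diag(J,0)$, gives $\det N_0<0$.

Now take $K=\left[\begin{smallmatrix}0&u\\-u^T&0\end{smallmatrix}\right]$ with $u\in\R^2$. Then $P=0$, $X=\gamma u$ and $Y=-u^TN_0$, so the quadratic term in Lemma~\ref{lem:exp} is
\[
-\gamma\,u^TN_0(R-dI)^{-1}\adj(R)\,u.
\]
The matrix $N_0(R-dI)^{-1}\adj(R)$ has negative determinant, and therefore has real eigenvalues of both signs. One of its eigenvectors makes the quadratic term positive, a contradiction.
\end{proof}

We use the classification of spaces of matrices of rank at most three, due to Atkinson \cite{At} and to Eisenbud and Harris \cite{EH}. Say that a space of linear maps has \emph{skew type} if, in suitable bases of the source and the target, it consists of all $3\times3$ skew-symmetric matrices bordered by zeros. The classification says the following. If the largest rank in a complex subspace $\mathcal L\subset\C^{n\times n}$ is $r\leq3$, then $\mathcal L$ or its transpose satisfies one of these conditions:
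\begin{itemize}
\item[(a)] it maps a subspace $H$ into a subspace $E$, where $\codim H+\dim E=r$;
\item[(b)] $r=2$, and it has skew type;
\item[(c)] $r=3$, and its composition with a projection $\C^n\to\C^n/\C b$, $b\neq0$, has skew type;
\item[(d)] $r=3$, and it has dimension at most $4$.
\end{itemize}

\begin{lemma}\label{lem:real}
Let $\mathcal L=L_\C$ for a real subspace $L$. In case (a), $H$ and $E$ can be chosen to be complexifications of real subspaces. In case (b) with $n=3$, $L$ is as in Lemma~\ref{lem:skew}. In case (c) with $\dim L\geq4$, $b$ can be chosen real, and $L\subset L_1+\mathcal R(\R b)$ with $\dim L_1=3$.
\end{lemma}
\begin{proof}
(a) Every pair of subspaces with $\mathcal LH'\subset E'$ satisfies $\codim H'+\dim E'\geq r$. For the two pairs $(H+\bar H,E+\bar E)$ and $(H\cap\bar H,E\cap\bar E)$ these numbers add up to $2r$, so both equal $r$. Both pairs are invariant under conjugation.

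(b) For some invertible complex $G$, all the matrices $\Delta G$ with $\Delta\in L$ are skew-symmetric. This is a real linear system in $G$, so it also has an invertible real solution. Take $N=G^{-1}$.

(c) The composed space has dimension $3$, so $\mathcal L$ contains a nonzero matrix $b\xi^T$. It then contains $\bar b\bar\xi^T$. A space of skew type has no member of rank one, and hence $\bar b\in\C b$. Choose $b$ real, and let $L_1$ be a complement of $L\cap\mathcal R(\R b)$ in $L$.
\end{proof}

These lemmas determine $\phi(n,r)$.

\begin{theorem}\label{thm:rank}
Let $n\geq3$ and $1\leq r\leq n$. Then
\[
\phi(n,r)=\begin{cases}
1,& r=1,\\
n-1,& r=2,\\
n,& r=3<n,\\
2n-2,& r\geq\min\{n,4\}.
\end{cases}
\]
\end{theorem}
\begin{proof}
$(\leq)$: The bound $2n-2$ is in Lemma~\ref{lem:obs}. The stated values are nondecreasing in $r$, so it remains to bound $f(L)$ when the largest rank in $L$ is exactly $r<\min\{n,4\}$. For $r=2,3$ the required bound is $n+r-3$. We go through the classification, using Lemma~\ref{lem:real}.

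In case (a), transposition exchanges $\codim H$ and $\dim E$. So we may assume that $\codim H\leq\dim E$, and then $\codim H\leq1$. If $\codim H=1$, then $r\geq2$, and Lemma~\ref{lem:upper} i) gives $f(L)\leq n+r-3$. If $\codim H=0$, then Lemma~\ref{lem:upper} ii) gives $f(L)\leq2r-1$. This suffices when $r=1$ or $n\geq r+2$. When $n=r+1$, Lemma~\ref{lem:upper} iii) gives $f(L)\leq 2r-2=n+r-3$.

In case (b), $f(L)\leq3\leq n-1$ for $n\geq4$, and Lemma~\ref{lem:skew} covers $n=3$. In cases (c) and (d), either $\dim L\leq4$, or Lemma~\ref{lem:upper} ii) applies with $\dim L_1=3$ and $p=1$. Either way $f(L)\leq4\leq n$.

$(\geq)$: Let $W_4$ consist of the symmetric matrices \eqref{blocks} with $T=0$ and $\tr P=0$. It has dimension $2n-2$, and its members have rank at most $\min\{n,4\}$. On $W_4$ the quadratic term in \eqref{sym} is $-\frac12\|\Delta\|^2$. So $W_4$ is critical, and so are its subspaces
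\[
W_2=\spn\{e_1e_j^T+e_je_1^T:\ 2\leq j\leq n\},\qquad W_3=W_2+\R(e_1e_1^T-e_2e_2^T).
\]
They have dimensions $n-1$ and $n$. Members of $W_2$ vanish outside the first row and column, and members of $W_3$ have at most one further nonzero entry. The ranks are therefore at most $2$ and $3$. Finally, \eqref{sym} shows that the line spanned by $(e_1+e_3)(e_1+e_3)^T$ is critical.
\end{proof}

\begin{example}
The matrix $A_*+\sum_{j=2}^n\xi_j(e_1e_j^T+e_je_1^T)$ has characteristic polynomial
\[
z^{n-2}\left(z^2+1-\xi_2^2-\dots-\xi_n^2\right).
\]
The condition $\sum_j|\xi_j|\leq1$ defines a polytope of dimension $n-1$ with differences of rank at most two. Its centre is its only unstable member.
\end{example}

The hypothesis of \cite{Y} can be relaxed in two other ways. One can replace the common vector $b$ by $p$ common vectors, or keep the form \eqref{model} and drop the common vector. The two outcomes are very different.

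\begin{theorem}\label{thm:two}
\leavevmode
\begin{itemize}
\item[i)] If $\dim E=p\geq1$ and $n\geq p+2$, then $f(\mathcal R(E))=2p-1$.
\item[ii)] For every $n\geq2$ there is a simplex of the form \eqref{model}, of dimension $2n-2$, whose only unstable member is its barycentre.
\end{itemize}
\end{theorem}
\begin{proof}
i) The upper bound is Lemma~\ref{lem:upper} ii). By similarity, it is enough to prove the lower bound for one $E$ of each dimension. For $p=1$ take $E=\R(e_1+e_3)$. For $p\geq2$ take $E=\spn\{e_1+e_3,e_2+e_4,e_5,\dots,e_{p+2}\}$. The matrices
\begin{equation}\label{doubled}
\begin{bmatrix}P&P&G\\P&P&G\\G^T&G^T&0\end{bmatrix},\qquad P=P^T\in\R^{2\times2},\quad G\in\R^{2\times(p-2)},
\end{equation}
bordered by zeros, form a subspace of $\mathcal R(E)$ of dimension $2p-1$. On it the quadratic term in \eqref{sym} is $\det P-\|P\|^2-\|G\|^2$, which is negative definite.

ii) Let $u_1,\dots,u_{2n-1}$ be the vectors
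\[
e_1,\quad e_2,\quad (e_1+e_2)/\sqrt2,\quad e_1+e_j,\quad e_2+e_j\qquad(3\leq j\leq n).
\]
Let $\Delta=\sum\beta_iu_iu_i^T$ with $\sum\beta_i=0$. Then $\tr P=\sum\beta_i=0$, so the quadratic term in \eqref{sym} is $-\frac12\|P\|^2-\|X\|^2$. If $X=0$, then $\beta_i=0$ for $i>3$. If also $P=0$, then $\beta_1=\beta_2=\beta_3=0$. Hence the matrices $u_iu_i^T$ are the vertices of a simplex, and the quadratic term is negative definite on its direction. Take $B_i=\varepsilon u_iu_i^T$ and $B_0=A_*-\frac1{2n-1}\sum_{i\geq1}B_i$, with $\varepsilon>0$ small.
\end{proof}

Thus, if the rank bound is imposed only on differences of \emph{generators}, the required dimension is $2n-2$ for every $r\geq2$.

\begin{example}
Let $u_i=(\cos\frac{\pi i}3,\sin\frac{\pi i}3)^T$ and $B_i=u_iu_i^T$ for $i=1,2,3$, and let $B_0=J-\frac12I$. The members of the triangle \eqref{model} have the form $J+P$, where $P$ is symmetric, $\tr P=0$ and $-\frac14\leq\det P\leq0$. The characteristic polynomial is $z^2+1+\det P$. All three edges are stable, but the barycentre $J$ is not.
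\end{example}

\section{Robust stability under an arbitrary uncertainty structure}\label{sec3}

An \emph{uncertainty structure} is a subspace $L\subset\R^{p\times q}$. It enters a system of any order $n$ as $A+B\Delta C$, where $\Delta$ ranges over a polytope in $L$. The least dimension of faces that suffices for all the resulting matrix polytopes is
\[
f_\infty(L)=\max\{f(BLC):\ n\geq2,\ B\in\R^{n\times p},\ C\in\R^{q\times n}\}.
\]
The results of Section~\ref{sec2} give a converse to the edge result of \cite{Y}.

\begin{theorem}\label{thm:edge}
We have $f_\infty(L)\leq1$ if and only if $\dim L\leq1$ or all members of $L$ have rank at most one. For every other structure the edge test already fails at order $n=4$.
\end{theorem}
\begin{proof}
$(\Leftarrow)$: Both properties pass to $BLC$. The first case is trivial. In the second, $BLC$ or its transpose lies in $\mathcal R(E)$ for a line $E$, and Lemma~\ref{lem:upper} ii) applies.

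$(\Rightarrow)$: Suppose that $\Delta_1,\Delta_2\in L$ are independent and $\mathrm{rank}(\Delta_1)\geq2$. For generic $M\in\R^{2\times p}$ and $N\in\R^{q\times2}$, the matrix $M\Delta_1N$ is invertible and $M\Delta_2N$ is independent of it. The latter holds because two functionals of the form $\Delta\mapsto y^T\Delta x$ are independent on $\spn\{\Delta_1,\Delta_2\}$, and they can be taken as the diagonal entries of $M\Delta N$.

A nonscalar $2\times2$ matrix is similar to a companion matrix. After changing $M$ and $N$, we may therefore assume that $M\Delta_1N=I$ and $M\Delta_2N=\left[\begin{smallmatrix}0&1\\ \alpha&\beta\end{smallmatrix}\right]$. Multiplying $N$ on the right by $\left[\begin{smallmatrix}0&1\\1&\beta\end{smallmatrix}\right]$ makes both matrices symmetric. With $B=\left[\begin{smallmatrix}M\\M\end{smallmatrix}\right]$ and $C=[N,\ N]$, the $4\times4$ matrices $B\Delta_1C$ and $B\Delta_2C$ are independent and have the form \eqref{doubled}. They span a critical plane.
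\end{proof}

\begin{definition}
Consider the three linear maps on $L$
\begin{equation}\label{probes}
\Delta\mapsto(\Delta x_1,\Delta x_2),\qquad
\Delta\mapsto(\Delta x_1,\Delta^Ty_1),\qquad
\Delta\mapsto(\Delta^Ty_1,\Delta^Ty_2).
\end{equation}
For each map take its largest rank over $x_1,x_2\in\R^q$ and $y_1,y_2\in\R^p$. The least of the three numbers is denoted by $\kappa(L)$.
\end{definition}

The largest ranks are attained at generic vectors. They do not change if we use $L_\C$ and complex vectors.

For $x\in\C^q$, $y\in\C^p$ and $S\in\C^{q\times p}$, define a real quadratic form on $L$ by
\begin{equation}\label{form}
Q(\Delta)=\re\left(y^T\Delta S\Delta x\right).
\end{equation}
The next two lemmas show that $f_\infty(L)$ equals, up to $1$, the largest negative index of such a form. The third lemma estimates this index. In the first proof we tilt the spectral radius by linear functions, as in Alexandrov's maximum principle, in order to avoid multiple eigenvalues.

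\begin{lemma}\label{lem:morse}
Some form \eqref{form} is negative definite on a subspace of $L$ of dimension $f_\infty(L)$.
\end{lemma}
\begin{proof}
Every subspace of $BLC$ lifts isomorphically to a subspace of $L$, and the substitution $\Delta\mapsto B\Delta C$ preserves the shape of \eqref{form}. So it is enough to find a negative definite form \eqref{form} on any critical $W\subset\R^{n\times n}$.

The polytope $\mathcal F$ of $W$ satisfies $\max_{\mathcal F}\rho>\max_{\partial\mathcal F}\rho$. This inequality survives small translations of $\mathcal F$ in $\R^{n\times n}$, so we may assume that some member of $\mathcal F$ has distinct eigenvalues. The set $\mathcal D$ of members with a multiple eigenvalue then has dimension less than $\dim W$. Fix $\varepsilon>0$ so small that, for each $G\in W$ with $\|G\|<\varepsilon$, the function
\[
h_G(A)=\rho(A)+\varepsilon\|A\|^2+\tr(G^TA)
\]
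attains its maximum over $\mathcal F$ only where $\rho>\max_{\partial\mathcal F}\rho$. Let $\mathcal M$ be the set of all maximizers of all these functions.

For $A\in\mathcal M$ choose an eigenvalue $\lambda$ with $|\lambda|=\rho(A)>0$, of algebraic multiplicity $m$. For $A'$ near $A$, the product of the $m$ eigenvalues near $\lambda$ is a nonvanishing analytic function of $A'$. Let $g(A')$ be the $m$th root of its modulus. Then $g$ is smooth, $g\leq\rho$, and $g(A)=\rho(A)$. If $A$ maximizes $h_G$, it is therefore a local maximum on $A+W$ of
\begin{equation}\label{tilt}
g(A')+\varepsilon\|A'\|^2+\tr(G^TA').
\end{equation}
The first order condition determines $G$ from $A$. So $A\mapsto G$ is a well-defined map from $\mathcal M$ onto a ball of $W$. It is semialgebraic, because $\rho$ is. Semialgebraic maps do not increase dimension \cite[Section 2.8]{BCR}, and hence some $A\in\mathcal M$ lies outside $\mathcal D$.

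For this $A$ we have $m=1$. The second order condition for \eqref{tilt} shows that the Hessian of $g$ is negative definite on $W$. The same is then true of $\log g$. Let $x,y$ be right and left eigenvectors with $y^Tx=1$. The standard expansion of a simple eigenvalue \cite[Chapter II]{K} reads
\[
\lambda(\Delta)=\lambda+y^T\Delta x+y^T\Delta S'\Delta x+O(\|\Delta\|^3)
\]
for a fixed matrix $S'$. So the quadratic term of $\log g=\re\log\lambda(\Delta)$ is \eqref{form} with $S=S'/\lambda-xy^T/(2\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:realize}
Suppose that a form \eqref{form} is negative definite on $W\subset L$ and that $\im(y^T\Delta x)=0$ on $W$. Then $f_\infty(L)\geq\dim W$. Without the second assumption, $f_\infty(L)\geq\dim W-1$.
\end{lemma}
\begin{proof}
Put $X_0=[\re x,\ \im x]$ and $Y_0=[\re y,\ -\im y]$, and write $S=S_0+iS_1$ with real $S_0,S_1$. For every real $p\times q$ matrix $M$,
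\begin{equation}\label{trace}
y^TMx=\tr(Y_0^TMX_0)+i\tr(JY_0^TMX_0).
\end{equation}
For $t>0$ define a system of order $2p+2$ by
\[
A=\diag(J,D),\quad D=\begin{bmatrix}0&0\\I_p&0\end{bmatrix},\quad
B=\begin{bmatrix}Y_0^T\\I_p\\0\end{bmatrix},\quad C=[X_0,\ -tS_0,\ -tS_1].
\]
The blocks \eqref{blocks} of $B\Delta C$ satisfy
\[
P=Y_0^T\Delta X_0,\qquad XY=-tY_0^T\Delta S_0\Delta X_0,\qquad XDY=-tY_0^T\Delta S_1\Delta X_0.
\]
The solution of $ZJ-DZ=Y$ is $Z=YJ^{-1}+DYJ^{-2}$. By \eqref{trace},
\[
\tr(J^{-1}XZ)=-\tr(XY)+\tr(JXDY)=tQ(\Delta).
\]
Lemma~\ref{lem:exp} now gives, for fixed $t$,
\[
\rho(A+B\Delta C)^2=1-\im(y^T\Delta x)+\det(Y_0^T\Delta X_0)+tQ(\Delta)+O(\|\Delta\|^3).
\]
If $t$ is large, this is less than $1$ for all small nonzero $\Delta\in W$. So $\Delta\mapsto B\Delta C$ is injective on $W$, and Lemma~\ref{lem:crit} applies to $BWC$. For the last assertion, restrict to the kernel of $\im(y^T\Delta x)$.
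\end{proof}

\begin{lemma}\label{lem:four}
Let $W$ be a real space of even dimension $k$, and let $\Omega$ be the complex space of real-linear maps $W\to\C$. Let $\mathcal U,\mathcal V$ be complex subspaces with
\begin{equation}\label{sums}
\mathcal U+\bar{\mathcal U}=\mathcal V+\bar{\mathcal V}=\mathcal U+\mathcal V=\mathcal U+\bar{\mathcal V}=\Omega.
\end{equation}
Then, possibly after replacing $\mathcal V$ by $\bar{\mathcal V}$, some form $\re\sum_ju_jv_j$ with $u_j\in\mathcal U$ and $v_j\in\mathcal V$ is negative definite on a subspace of dimension at least $\frac78k-\frac12$.
\end{lemma}
\begin{proof}
\emph{Reduction to half dimension.} Put $m=k/2$. Both subspaces have dimension at least $m$. If two subspaces of dimension at least $m$ span $\Omega$, then they contain complementary subspaces of dimension $m$. Also, a polynomial in $(u,u')$ which vanishes whenever $u'=\bar u$ vanishes identically. Hence none of the four determinants $\det(u,\bar u)$, $\det(v,\bar v)$, $\det(u,v)$, $\det(u,\bar v)$ vanishes identically for $(u,v)\in\mathcal U^m\times\mathcal V^m$. They are polynomials in real coordinates, so all four are nonzero at some point. We may therefore assume that $\dim\mathcal U=\dim\mathcal V=m$.

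\emph{Choice of the subspace.} A basis of $\mathcal U$ identifies $W$ with $\C^m$. This gives a real operator $J_1$ with $J_1^2=-I$ and $u\circ J_1=iu$ for $u\in\mathcal U$. Define $J_2$ from $\mathcal V$ in the same way, and put $\Theta=J_1J_2$. Replacing $\mathcal V$ by $\bar{\mathcal V}$ changes the signs of $J_2$ and $\Theta$.

If $\Theta w=-w$, then $J_1w=J_2w$. The vector $w+iJ_1w\in W_\C$ is then annihilated by $\mathcal U+\mathcal V=\Omega$, so $w=0$. Since $\Theta J_1=J_1\Theta^{-1}$, the operator $J_1$ exchanges the eigenspaces of $\Theta$ for $\tau$ and $1/\tau$.

Let $N$ be the sum of the eigenspaces for real eigenvalues $\tau<-1$, and let $N'$ be the corresponding sum for $\tau>1$. The sum $N+J_1N+N'+J_1N'$ is direct. After conjugating $\mathcal V$ if necessary, we have $\dim N\leq k/4$. Put $d=\lceil\frac12\dim N\rceil\leq\frac k8+\frac12$. Since $N\cap J_1N=\{0\}$, there are real functionals $\ell_1,\dots,\ell_d$ on $W$ such that the $2d$ functionals $\ell_j$ and $\ell_j\circ J_1$ span the dual of $N$. The subspace $W'=\bigcap_j\ker\ell_j$ has dimension at least $\frac78k-\frac12$, and
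\begin{equation}\label{avoid}
w\in N,\quad w\in W',\quad J_1w\in W'\quad\Longrightarrow\quad w=0.
\end{equation}

\emph{Existence of the form.} The forms $\re\sum u_jv_j$ make up a real linear space. Suppose that none of them is negative definite on $W'$. By the separation theorem, their restrictions to $W'$ are all annihilated by a nonzero positive semidefinite tensor. So there are independent vectors $w_1,\dots,w_s\in W'$, $s\geq1$, with
\[
\sum_{l=1}^s u(w_l)v(w_l)=0\qquad(u\in\mathcal U,\ v\in\mathcal V).
\]
Here the imaginary part vanishes too, since $u$ may be replaced by $iu$.

Let $E=\spn\{w_1,\dots,w_s\}$, and use this basis to view the restrictions $\mathcal U|_E$ and $\mathcal V|_E$ as subspaces of $\C^s$. They are orthogonal for the bilinear form $u^Tv$, so their dimensions add up to at most $s$. These dimensions are $\frac12\dim(E+J_1E)$ and $\frac12\dim(E+J_2E)$. Hence $E$ is invariant under $J_1$ and $J_2$, and $\mathcal V|_E=(\mathcal U|_E)^\perp$.

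Let $K_1,K_2$ be the real matrices of $J_1|_E$ and $J_2|_E$. Then $\mathcal U|_E=\ker(K_1^T-iI)$, which is the range of $K_1^T+iI$. Therefore
\[
\ker(K_2^T-iI)=\mathcal V|_E=(\mathcal U|_E)^\perp=\ker(K_1+iI).
\]
So $K_2^T=-K_1$ on $\mathcal V|_E$ and on its conjugate, and hence everywhere. The matrix of $\Theta|_E$ is then $-K_1K_1^T$, which has a negative eigenvalue. This eigenvalue is not $-1$. If $w\in E$ is an eigenvector for it, then $w$ or $J_1w$ lies in $N$. As $E\subset W'$ is $J_1$-invariant, this contradicts \eqref{avoid}.
\end{proof}

We can now estimate $f_\infty$ for every structure.

\begin{theorem}\label{thm:general}
For every subspace $L\subset\R^{p\times q}$,
\[
\tfrac78\,\kappa(L)-3\ \leq\ f_\infty(L)\ \leq\ \kappa(L).
\]
If $L$ consists of symmetric matrices, then $f_\infty(L)=\kappa(L)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:morse}, a form \eqref{form} is negative definite on a subspace $W$ of dimension $f_\infty(L)$. Then $\Delta x\neq0$ and $\Delta^Ty\neq0$ for $0\neq\Delta\in W$. Taking real and imaginary parts of $x$ and $y$, we see that the first and third maps in \eqref{probes} can be made injective on $W$.

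For the second map, let $\Delta=\Delta_1+i\Delta_2\in W_\C$ satisfy $\Delta x=0$ and $\Delta^Ty=0$. Then $\Delta_2x=i\Delta_1x$ and $y^T\Delta_2=iy^T\Delta_1$, so $Q(\Delta_2)=-Q(\Delta_1)$. This forces $\Delta=0$. Hence $\dim W\leq\kappa(L)$.

\emph{Lower bound.} Let $k=2\lfloor\kappa(L)/2\rfloor$; we may assume that $k>0$. Consider the four complex-linear maps on $L_\C$ which send $\Delta$ to
\[
(\Delta x,\Delta\bar x),\qquad(\Delta^Ty,\Delta^T\bar y),\qquad(\Delta x,\Delta^Ty),\qquad(\Delta x,\Delta^T\bar y).
\]
For each map there are $x,y$ and $\Delta_1,\dots,\Delta_k\in L$ such that the images of the $\Delta_j$ are independent over $\C$. Each such condition is Zariski open in real coordinates, so one choice works for all four maps. On $W=\spn\{\Delta_1,\dots,\Delta_k\}$, the spaces
\[
\mathcal U=\{\Delta\mapsto\eta^T\Delta x:\ \eta\in\C^p\},\qquad
\mathcal V=\{\Delta\mapsto y^T\Delta\xi:\ \xi\in\C^q\}
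\]
then satisfy \eqref{sums}. The forms of Lemma~\ref{lem:four} are forms \eqref{form} with $S=\sum\xi_j\eta_j^T$, possibly with $\bar y$ in place of $y$. By Lemma~\ref{lem:realize},
\[
f_\infty(L)\geq\tfrac78(\kappa(L)-1)-\tfrac32\geq\tfrac78\kappa(L)-3.
\]

\emph{Symmetric structures.} Choose $x$ and a subspace $W$ of dimension $\kappa(L)$ on which $\Delta\mapsto\Delta x$ is injective. With $y=\bar x$ and $S=-I$, we have $Q(\Delta)=-\|\Delta x\|^2$, and $y^T\Delta x$ is real. Lemma~\ref{lem:realize} gives $f_\infty(L)\geq\kappa(L)$.
\end{proof}

\begin{example}
Let $L$ consist of all matrices supported on a given set of positions, with $r_i$ positions in row $i$ and $c_j$ in column $j$. Regard the positions as the edges of a bipartite graph on the $p+q$ rows and columns, and let $s$ be its number of connected components. After scaling, the second map in \eqref{probes} is the incidence matrix of this graph. Therefore
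\[
\kappa(L)=\min\Big\{\sum_i\min\{r_i,2\},\ \ p+q-s,\ \ \sum_j\min\{c_j,2\}\Big\}.
\]
\end{example}

The last theorem shows that $\frac78$ cannot be increased. It also shows that no other quantity depending only on the complex equivalence class of $L_\C$, such as another generic rank, gives a better factor.

\begin{theorem}\label{thm:sharp}
For every $m\geq1$ there are structures $L$ and $L'$ such that $L'_\C=ML_\C N$ for invertible complex matrices $M,N$, and
\[
\kappa(L)=\kappa(L')=f_\infty(L')=4m,\qquad f_\infty(L)\leq\tfrac78\cdot4m+8.
\]
\end{theorem}
\begin{proof}
For $G\in\R^{2\times2}$, let $L(G)$ be the $4m$-dimensional space of matrices
\[
\Delta=\begin{bmatrix}T_1&0&0\\T_2&0&0\\0&T_1^T&(T_2G)^T\end{bmatrix},\qquad T_1,T_2\in\R^{m\times2}.
\]
Put $\Sigma=\diag(1,-1)$, $L=L(\Sigma)$ and $L'=L(J)$. There is an invertible complex $H$ with $J=iH\Sigma H^{-1}$. In $L_\C$ substitute $T_jH$ for $T_j$. Then multiply the first block column by $H^{-1}$ on the right, the last block row by $H^{-T}$ on the left, and the last block column by $i$. The result is $L'_\C$. In particular $\kappa(L)=\kappa(L')$.

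Let $a\in\C^2$ consist of the first two entries of $x$, and let $b\in\C^2$ consist of the last two entries of $y$. Then
\begin{equation}\label{stars}
\Delta x=(T_1a,\ T_2a,\ *),\qquad \Delta^Ty=(*,\ T_1b,\ T_2Gb),
\end{equation}
where each star is a vector in $\C^2$ depending linearly on $\Delta$.

For $L'$ take $a=(1,i)^T$ and $b=\bar a$, with all other entries of $x$ and $y$ zero. Then $Jb=ib$ and $y^T\Delta x=0$. A suitable $S$ gives
\[
Q(\Delta)=-\|T_1a\|^2-\|T_2a\|^2=-\|T_1\|^2-\|T_2\|^2.
\]
By Lemma~\ref{lem:realize} and Theorem~\ref{thm:general}, $4m\leq f_\infty(L')\leq\kappa(L')\leq4m$.

For $L$, let a form \eqref{form} be negative definite on $W\subset L$. We claim that, for $b'=b$ or for $b'=\Sigma b$, there is a nonempty finite family of nonzero vectors $\zeta_j\in\R^2$ with
\begin{equation}\label{balance}
\sum_j(\zeta_j^Ta)(\zeta_j^Tb')=0.
\end{equation}
This is clear if one of the real-linear maps $\zeta\mapsto\zeta^Ta$ and $\zeta\mapsto\zeta^Tb$ from $\R^2$ to $\C$ is singular. Otherwise, since $\det\Sigma<0$, we can choose $b'$ so that $\zeta\mapsto\zeta^Ta$ and $\zeta\mapsto\zeta^Tb'$ have the same orientation. Their product winds twice around $0$ as $\zeta$ runs over the unit circle. So $0$ is in the convex hull of its values, and rescaling the vectors gives \eqref{balance}.

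Let $W_0\subset W$ be the subspace on which both stars in \eqref{stars} vanish, and let $c$ be its codimension in $L$. Then $\dim W\leq4m-c+8$. For $w\in\R^m$ and $\zeta\in\R^2$, define $\Delta(w,\zeta)\in L$ by $(T_1,T_2)=(w\zeta^T,0)$ if we chose $b'=b$, and by $(T_1,T_2)=(0,w\zeta^T)$ otherwise.

Suppose that $2c<m$. Then some $w\neq0$ satisfies the $2c$ linear conditions $\Delta(w,e_1)\in W_0$ and $\Delta(w,e_2)\in W_0$. So $\Delta(w,\zeta)\in W_0$ for all $\zeta$, and \eqref{stars} gives
\[
Q(\Delta(w,\zeta))=\re\left[\gamma\,(\zeta^Ta)(\zeta^Tb')\right]
\]
with $\gamma\in\C$ independent of $\zeta$. By \eqref{balance}, the negative numbers $Q(\Delta(w,\zeta_j))$ add up to zero, which is impossible. Hence $c\geq m/2$ and $\dim W\leq\frac72m+8$. Lemma~\ref{lem:morse} completes the proof.
\end{proof}

\section{Conclusion}

We have found the exact dimension of the faces that decide the Schur stability of a matrix polytope with differences of bounded rank. It jumps from $1$ to $n-1$ between ranks one and two, and rank four is already as demanding as no restriction at all. If the differences have a common range of dimension $p\leq n-2$, the answer is $2p-1$.

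For a general uncertainty structure, the edge test is valid only in the rank one and the one-dimensional cases. The required dimension is determined by three generic ranks, up to an additive constant and the optimal factor $\frac78$. Shifting by a multiple of $I$ and scaling do not change the direction of a polytope, so the same dimensions apply to every open disc centred on the real axis.

\end{document}
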